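# Sharp error bounds for the projected Tikhonov-Morozov system

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we bound the reconstruction error that results when the Tikhonov normal equations and Morozov's discrepancy principle are solved in a Golub-Kahan Krylov subspace. We assume exact arithmetic and a discrepancy level that is at least the norm of the noise. We prove that, in every dimension in which the projected system is solvable, its solution satisfies the classical error bounds of the unprojected problem with the same constants. This holds for variational source conditions and for Hölder source conditions of order at most one, where the constant is sharp. For smoother solutions and a safety factor larger than one, the first projected solution is order optimal, while the next one need not be.

## 1. Introduction

Let $b=Ax_{ex}+e$ be the data of a linear inverse problem, where $A\in\mathbb R^{m\times n}$ and $\|e\|\le\delta$ in the Euclidean norm. Tikhonov regularization approximates $x_{ex}$ by the minimizer $x_\alpha$ of $\|Ax-b\|^2+\alpha\|x\|^2$. Morozov's discrepancy principle selects $\alpha$ from
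$$\|Ax_\alpha-b\|=\varepsilon,\qquad \varepsilon=\eta\delta,\quad \eta\ge1 .$$
We assume throughout that $0<\varepsilon<\|b\|$ and denote the resulting pair by $(x_*,\alpha_*)$.

The classical error analysis [7, 12, 17] can be based on a single inequality for $d=x_{ex}-x_*$:
$$\|d\|^2\le x_{ex}^Td. \tag{1.1}$$
For example, if $x_{ex}=(A^TA)^{s/2}w$ with $0<s\le1$, it gives
$$\|x_*-x_{ex}\|\le(\varepsilon+\delta)^{\frac s{s+1}}\|w\|^{\frac1{s+1}}. \tag{1.2}$$

Schenkels and Vanroose [20] treat the normal equations and the discrepancy principle as one non-linear system. Their method PNTM is a hybrid method [5], which solves the projection of this system onto Krylov subspaces of increasing dimension $k$. The projected system first has a solution $(x_k,\alpha_k)$ at the step $k_*$ where the discrepancy principle would stop CGLS. They observe that this solution need not satisfy the full normal equations, and they keep expanding the subspace until $\alpha_k$ stagnates. Later variants [6, 16] also iterate towards $x_*$.

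However, $x_*$ is itself only an approximation of $x_{ex}$. We therefore ask: *how much of the guarantee (1.2) is lost if the subspace is not expanded any further?* The classical argument does not apply, because (1.1) can fail after projection. For $\eta=1$ and $x_{ex}=x_*$ it fails whenever $x_k\neq x_*$. The existing estimates [1, 3] instead treat the projection as a perturbation of $A$, and they require this perturbation to be small.

We prove that nothing is lost: **the bound (1.2) holds for every $x_k$ with $k\ge k_*$, with the same constant, even for $\eta=1$.** No condition is placed on how well the subspace approximates $A$ or $x_*$. The reason is that (1.1) becomes true again after the signs of some Golub-Kahan coordinates of the error are changed, and that this change does not increase $\|Ad\|$.

In section 2 we prove this result, and deduce that a projected L-curve never lies more than a factor two above the true one. In section 3 we show that the constants are sharp. In section 4 we study what the outer iterations do change, namely the parameter $\alpha_k$ and the rate for $s>1$. Section 5 compares our results with earlier work, and section 6 discusses their limits.

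## 2. Projected Tikhonov-Morozov system

Let $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$, and let $K$ be the dimension at which these spaces stop growing. For $1\le k\le K$ and $\alpha\ge0$ we define
$$x_{k,\alpha}=\operatorname*{arg\,min}_{x\in\mathcal K_k}\|Ax-b\|^2+\alpha\|x\|^2 .$$
Since $A$ is injective on $\mathcal K_K$, this vector is unique and depends continuously on $\alpha$. The CGLS iterate is $x_{k,0}$. We write $\rho_k$ for its residual norm and set $\rho_0=\|b\|$.

As $\alpha$ grows, $\|Ax_{k,\alpha}-b\|$ increases strictly from $\rho_k$ to $\|b\|$. Let $k_*$ be the first index with $\rho_k\le\varepsilon$. It exists because $\rho_K=\min_x\|Ax-b\|\le\delta$. For $k_*\le k\le K$ there is then exactly one $\alpha_k\ge0$ such that
$$x_k:=x_{k,\alpha_k}\quad\text{satisfies}\quad\|Ax_k-b\|=\varepsilon .$$
This is the solution of the projected Tikhonov-Morozov system. It is also the element of smallest norm in the convex set $\{x\in\mathcal K_k:\|Ax-b\|\le\varepsilon\}$. Finally, $(x_K,\alpha_K)=(x_*,\alpha_*)$.

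### 2.1. Bidiagonal coordinates

We run the Golub-Kahan bidiagonalization [10] from $b$ and multiply the $i$th pair of vectors by $(-1)^{i-1}$. This gives orthonormal vectors $u_i$ and $v_i$ with $\mathcal K_k=\operatorname{span}\{v_1,\dots,v_k\}$ and
$$b=\nu_1u_1,\qquad A^Tu_i=\mu_iv_i-\nu_iv_{i-1},\qquad Av_i=\mu_iu_i-\nu_{i+1}u_{i+1}. \tag{2.1}$$
Here $v_0=0$, $\mu_i,\nu_i>0$ for $i\le K$, and $\nu_{K+1}\ge0$. We set $\mu_{K+1}=0$ and $v_{K+1}=0$, and also $u_{K+1}=0$ if $\nu_{K+1}=0$. The formula for $A^Tu_i$ then holds for $i=K+1$ as well.

Fix $x=x_{k,\alpha}$ and an arbitrary $z\in\mathbb R^n$, which will later be $x_{ex}$. We put
$$r=b-Ax,\qquad e=b-Az,\qquad d=z-x,$$
and use the coordinates
$$y_i=v_i^Tx,\quad z_i=v_i^Tz,\quad d_i=z_i-y_i,\quad r_i=u_i^Tr,\quad e_i=u_i^Te .$$
With the conventions $y_0=z_0=1$ and $d_0=0$, (2.1) gives for $1\le i\le k+1$
$$r_i=\nu_iy_{i-1}-\mu_iy_i,\qquad e_i=\nu_iz_{i-1}-\mu_iz_i,\qquad r_i-e_i=\mu_id_i-\nu_id_{i-1}. \tag{2.2}$$
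Note that $y_{k+1}=0$ and $r\in\operatorname{span}\{u_1,\dots,u_{k+1}\}$. The projected normal equations read
$$\alpha y_i=\mu_ir_i-\nu_{i+1}r_{i+1},\qquad 1\le i\le k. \tag{2.3}$$

**Lemma 2.1.** *For all $\alpha\ge0$ we have $y_1,\dots,y_k>0$ and $r_1,\dots,r_{k+1}\ge0$.*

*Proof.* Start from $r_{k+1}=\nu_{k+1}y_k$ and apply
$$\mu_ir_i=\alpha y_i+\nu_{i+1}r_{i+1},\qquad \nu_iy_{i-1}=r_i+\mu_iy_i$$
for $i=k,\dots,1$. This shows that each $r_i$ is a non-negative multiple of $y_k$ and that each of $y_0,\dots,y_k$ is a positive multiple of $y_k$. Since $y_0=1$, we get $y_k>0$. ∎

### 2.2. Reflecting the error

The inequality $\|d\|^2\le z^Td$ is equivalent to $x^Td=\sum_{i\le k}y_id_i\ge0$. This sum can be negative, but certain partial sums cannot.

**Lemma 2.2.** *Let $\alpha>0$ and $\|e\|\le\|r\|$.*

*(a) If $z_{k+1}\le0$, then $x^Td\ge0$.*

*(b) If $1\le j\le k$ and $z_j\le y_j/2$, then*
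$$\sum_{i=1}^jy_id_i\ \ge\ \Big(1-\frac{z_j}{y_j}\Big)\sum_{i=j+1}^ky_i^2 .$$

*Proof.* We multiply (2.3) by $d_i$, sum by parts and use (2.2). For $1\le j\le k$ this gives
$$\alpha\sum_{i=1}^jy_id_i=\sum_{i=1}^jr_i(r_i-e_i)-\nu_{j+1}r_{j+1}d_j. \tag{2.4}$$

For (a), take $j=k$ and substitute $-\nu_{k+1}d_k=r_{k+1}-e_{k+1}-\mu_{k+1}z_{k+1}$. We find
$$\alpha\,x^Td=r^T(r-e)-\mu_{k+1}r_{k+1}z_{k+1}.$$
Here $r^T(r-e)\ge0$ by the Cauchy-Schwarz inequality, and $\mu_{k+1}r_{k+1}z_{k+1}\le0$ by lemma 2.1.

For (b), put $R=\sum_{i=j+1}^{k+1}r_i^2$ and $Y=\sum_{i=j+1}^ky_i^2$. The first term on the right of (2.4) satisfies
$$\sum_{i=1}^jr_i(r_i-e_i)\ge\frac12\sum_{i=1}^j(r_i^2-e_i^2)\ge\frac12\big(\|r\|^2-R-\|e\|^2\big)\ge-\frac R2 .$$
To handle the second term, we multiply (2.3) by $y_i$ and sum over $j<i\le k$. Since $y_{k+1}=0$,
$$\alpha Y=\sum_{i=j+1}^{k+1}r_i(\mu_iy_i-\nu_iy_{i-1})+\nu_{j+1}r_{j+1}y_j=-R+\nu_{j+1}r_{j+1}y_j .$$
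Now $-d_j=\theta y_j$ with $\theta=1-z_j/y_j\ge1/2$. The right hand side of (2.4) is therefore at least
$$-\frac R2+\theta(R+\alpha Y)\ge\theta\alpha Y .\qquad∎$$

**Theorem 2.3.** *Let $1\le k\le K$ and $\alpha\ge0$. Let $z\in\mathbb R^n$ satisfy $\|Az-b\|\le\|Ax_{k,\alpha}-b\|$, and put $d=z-x_{k,\alpha}$. By changing the signs of some of the coordinates $d_1,\dots,d_k$, one obtains from $d$ a vector $p$ with*
$$\|p\|=\|d\|,\qquad\|Ap\|\le\|Ad\|,\qquad\|p\|^2\le z^Tp. \tag{2.5}$$

*Proof.* Every choice of signs gives $\|p\|=\|d\|$. The vectors $p$ and $z$ have the same component orthogonal to $\mathcal K_k$. Hence, with $p_i=v_i^Tp$,
$$z^Tp-\|p\|^2=\sum_{i=1}^k(z_ip_i-d_i^2). \tag{2.6}$$
We first assume that $\alpha>0$ and distinguish two cases.

*Case 1: $z_j\le0$ for some $1\le j\le k+1$.* We take $p=d$, so that (2.6) equals $x^Td$. Let $j$ be the largest such index. If $j=k+1$, lemma 2.2(a) applies. Otherwise $1-z_j/y_j\ge1$, and lemma 2.2(b) gives
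$$x^Td\ge\sum_{i=j+1}^ky_i^2+\sum_{i=j+1}^ky_i(z_i-y_i)=\sum_{i=j+1}^ky_iz_i\ge0 .$$

*Case 2: $z_1,\dots,z_{k+1}>0$.* We take $p_i=|d_i|$ for $i\le k$. The same formula holds for $i=k+1$, because $d_{k+1}=z_{k+1}>0$. For $1\le i\le k+1$ it follows that
$$|u_i^TAp|=\big|\mu_i|d_i|-\nu_i|d_{i-1}|\big|\le|\mu_id_i-\nu_id_{i-1}|=|u_i^TAd| .$$
Since $Ap-Ad\in\operatorname{span}\{u_1,\dots,u_{k+1}\}$, we obtain $\|Ap\|\le\|Ad\|$.

Let $j\le k$ be the largest index with $z_j\le y_j/2$, or $j=0$ if there is none. For $j<i\le k$ we have $0<y_i<2z_i$. Thus $|d_i|<z_i$, and the $i$th term of (2.6) is non-negative. For $i\le j$ we have
$$z_i|d_i|-d_i^2\ge z_id_i-d_i^2=y_id_i ,$$
and the sum of these terms is non-negative by lemma 2.2(b).

Finally, let $\alpha=0$. The hypothesis on $z$ then also holds for every positive parameter, because the residual increases with $\alpha$. One of the finitely many sign patterns works along a sequence of positive parameters tending to zero, and (2.5) passes to the limit. ∎

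### 2.3. Error bounds

We can now apply the classical arguments to $p$ instead of $d$.

**Theorem 2.4.** *Let $\|Ax_{ex}-b\|\le\delta\le\varepsilon<\|b\|$. The following bounds hold for every $k_*\le k\le K$.*

*(a) Suppose that $x_{ex}^Tp\le\kappa\|p\|^2+\varphi(\|Ap\|)$ for all $p\in\mathbb R^n$, where $\kappa<1$ and $\varphi$ is non-decreasing. Then*
$$(1-\kappa)\|x_k-x_{ex}\|^2\le\varphi(\varepsilon+\delta).$$

*(b) For every $w\in\mathbb R^m$,*
$$\|x_k-x_{ex}\|\le\|x_{ex}-A^Tw\|+\sqrt{(\varepsilon+\delta)\|w\|}.$$

*(c) If $x_{ex}=(A^TA)^{s/2}w$ with $0<s\le1$, then*
$$\|x_k-x_{ex}\|\le(\varepsilon+\delta)^{\frac s{s+1}}\|w\|^{\frac1{s+1}}. \tag{2.7}$$

The hypothesis in (a) is a variational source condition, of the type introduced in [14].

*Proof.* Theorem 2.3 with $z=x_{ex}$ gives a vector $p$ with
$$\|p\|=\|x_k-x_{ex}\|,\qquad \|Ap\|\le\varepsilon+\delta,\qquad \|p\|^2\le x_{ex}^Tp .$$
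Part (a) follows at once. For (b), we solve the quadratic inequality
$$\|p\|^2\le\|x_{ex}-A^Tw\|\,\|p\|+\|w\|\,\|Ap\| .$$
For (c), Hölder's inequality in an eigenbasis of $A^TA$ gives
$$\|p\|^2\le\|w\|\,\|(A^TA)^{s/2}p\|\le\|w\|\,\|Ap\|^s\|p\|^{1-s}.\qquad∎$$

**Corollary 2.5.** *If $\alpha\ge0$ and $\|Az-b\|\le\|Ax_{k,\alpha}-b\|$, then $\|x_{k,\alpha}-z\|\le\|z\|$ and $\|x_{k,\alpha}\|\le2\|z\|$. In particular, for $k\ge k_*$,*
$$\|x_k-x_*\|\le\|x_*\|\qquad\text{and}\qquad\|x_*\|\le\|x_k\|\le2\|x_*\|. \tag{2.8}$$

*Proof.* By (2.5), $\|d\|^2\le\|z\|\|d\|$. For (2.8), take $z=x_*$ and recall that $x_*$ has the smallest norm among all vectors with residual norm at most $\varepsilon$. ∎

At equal residual, the L-curve of every projected problem therefore lies between the Tikhonov L-curve and twice that curve. So does the discrete L-curve of CGLS.

### 2.4. Remarks

The proofs use only $k+1$ bidiagonalization steps, so they remain valid for bounded operators between Hilbert spaces. If $x_{ex}$ is orthogonal to the null space of $A$, the first term in theorem 2.4(b) can be made arbitrarily small. The error then tends to zero as $\varepsilon\to0$, uniformly over the noise and over all $k$ for which the projected system is solvable. Hence any rule for selecting such a $k$ gives a convergent regularization method.

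The discrepancy equation does not have to be solved accurately. Theorem 2.4 applies to every $x_{k,\alpha}$ whose residual norm is at least $\delta$, with that norm in place of $\varepsilon$. For a penalty $\|Lx\|^2$ with invertible $L$, the results apply to $AL^{-1}$ and bound the error in the norm $\|L\cdot\|$.

The Krylov structure is essential. Take $A=I_2$, $b=(t,1)^T$ with $t>0$, and $\varepsilon=1$. In the invariant subspace spanned by $(1,0)^T$, the only vector with residual norm $\varepsilon$ has norm $t$. On the other hand, $\|x_*\|=\sqrt{1+t^2}-1\le t^2/2$. So (2.8) holds with no constant for general subspaces, even those spanned by singular vectors.

## 3. Sharpness

**Theorem 3.1.** *Let $0<s\le1$.*

*(a) For every $\eta\ge1$ there is a family of problems with $\varepsilon/\|b\|\to0$ in which the ratio of the two sides of (2.7) tends to $1$ for all $k_*\le k\le K$.*

*(b) Let $A\ne0$. Let $\mathcal R:\mathbb R^m\to\mathbb R^n$ be any map, possibly depending on $A$, $\delta$ and $s$, such that*
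$$\|\mathcal R(b)-x_{ex}\|\le C\,\delta^{\frac s{s+1}}\|w\|^{\frac1{s+1}}$$
*whenever $x_{ex}=(A^TA)^{s/2}w$ and $\|Ax_{ex}-b\|\le\delta<\|b\|$. Then $C\ge2^{s/(s+1)}$, which is the constant in (2.7) for $\eta=1$.*

*(c) The constants in both upper bounds of (2.8) are best possible.*

*Proof.* (a) For $0<\sigma<1$ take
$$A=\operatorname{diag}(1,\sigma),\quad b=(\sigma^{-1/2},1)^T,\quad\varepsilon=(1+\sigma)^{-1/2},\quad x_{ex}=\big(\sigma^{-1/2},(1+\delta)/\sigma\big)^T,$$
where $\delta=\varepsilon/\eta$. Substitution shows that $\|Ax_{ex}-b\|=\delta$, $\alpha_*=\sigma$ and $x_*=b/(1+\sigma)$. By (2.8), every $x_k$ has norm $O(\sigma^{-1/2})$ as $\sigma\to0$. Moreover, $\|w\|\sim(1+1/\eta)\sigma^{-1-s}$. Both sides of (2.7) are therefore asymptotic to $(1+1/\eta)/\sigma$.

(b) Let $(\sigma,u,v)$ be a singular triplet with $\sigma>0$, and let $b=(1+t)\delta u$ with $t>0$. Both $t\delta v/\sigma$ and $(2+t)\delta v/\sigma$ are admissible as $x_{ex}$, and their distance is $2\delta/\sigma$. The triangle inequality gives
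$$2\le C\big(t^{1/(s+1)}+(2+t)^{1/(s+1)}\big).$$
Now let $t\to0$.

(c) Take
$$A=\begin{pmatrix}1&0\\-\nu&\nu^2\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad\varepsilon=\rho_1=\frac{\nu}{\sqrt{1+\nu^2}} .$$
Then $x_1=(1-\varepsilon^2,0)^T$. The vector $(1-\varepsilon)(1,1/\nu)^T$ also has residual norm $\varepsilon$, so
$$\frac{\|x_1\|}{\|x_*\|}\ge\frac{1+\varepsilon}{\sqrt{1+\nu^{-2}}}\to2\qquad(\nu\to\infty).$$
Since $\|x_1-x_*\|\ge\|x_1\|-\|x_*\|$, the other bound is sharp as well. ∎

By (a) and theorem 2.4, the best constant in the Hölder estimate is the same for the first projected solution, for the last one, and for any choice in between. By (b), no method that is not told $\|w\|$ has a better constant than $x_{k_*}$ has with $\eta=1$.

## 4. Outer Krylov iterations

### 4.1. The regularization parameter

PNTM stops when the relative change in $\alpha_k$ is below a tolerance. We first show that this change controls the change in $x_k$.

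**Theorem 4.1.** *For $k_*\le k<l\le K$ we have $\alpha_l>0$,*
$$\alpha_k\|x_k\|^2\le\alpha_l\|x_l\|^2\qquad\text{and}\qquad\|x_l-x_k\|^2\le\Big(1-\frac{\alpha_k}{\alpha_l}\Big)\|x_k\|^2. \tag{4.1}$$

*Proof.* By lemma 2.1, $x_{l,0}\notin\mathcal K_k$. Hence $\rho_l<\rho_k\le\varepsilon$ and $\alpha_l>0$. Because $x_l$ is the element of smallest norm in a convex set that contains $x_k$,
$$\|x_l-x_k\|^2\le\|x_k\|^2-\|x_l\|^2. \tag{4.2}$$
It therefore suffices to prove the first inequality in (4.1).

We recall why $\alpha_k\le\alpha_l$. For fixed $\alpha>0$, the vectors $x_{k,\alpha}$ are conjugate gradient iterates started from zero, so their norms increase with $k$ [21]. The Tikhonov functional decreases with $k$, and hence so does the residual norm. This gives $\alpha_k\le\alpha_l$.

For $x=x_k$, put $q_i=r_i/y_{i-1}$. By (2.2), (2.3) and lemma 2.1,
$$\frac{y_i}{y_{i-1}}=\frac{\nu_i-q_i}{\mu_i}>0\quad(i\le k),\qquad\nu_{i+1}q_{i+1}=\frac{\mu_i^2q_i}{\nu_i-q_i}-\alpha_k\quad(i<k).$$
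Furthermore, $\alpha_k\|x_k\|^2=(b-r)^Tr=\nu_1q_1-\varepsilon^2$. The same relations hold, with $\alpha_l$, for the quantities $y_i'$ and $q_i'$ that belong to $x_l$.

Suppose that $\alpha_k\|x_k\|^2>\alpha_l\|x_l\|^2$, which means that $q_1>q_1'$. The recursion is increasing in $q_i$ and decreasing in the parameter, so $q_i>q_i'$ for all $i\le k$. Then $0<y_i<y_i'$ for $1\le i\le k$. This gives $\|x_k\|<\|x_l\|$, contradicting (4.2). ∎

Taking $l=K$ leads to a computable bound. Let $\bar f_k(\alpha)$ be the residual norm of the projected Tikhonov problem in which $\nu_{k+1}$ is replaced by $0$. Its square is a Gauss quadrature rule, and $\bar f_k(\alpha)\le\|Ax_\alpha-b\|$ for all $\alpha>0$ [4]. The solution $\bar\alpha_k$ of $\bar f_k(\alpha)=\varepsilon$ thus satisfies $\bar\alpha_k\ge\alpha_*$, and
$$\|x_*-x_k\|^2\le(1-\alpha_k/\bar\alpha_k)\|x_k\|^2 .$$

Stagnation alone, in contrast, does not show that $\alpha_k$ is close to $\alpha_*$. The next statement is modelled on the result for GMRES residuals in [11].

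**Theorem 4.2.** *Let $0<\varepsilon<1$ and $0<a_1<\dots<a_n$. There is a matrix $A\in\mathbb R^{(n+1)\times n}$ such that, for $b=(1,0,\dots,0)^T$, we have $k_*=1$, $K=n$ and $\alpha_k=a_k$ for all $k$.*

*Proof.* We take $A$ lower bidiagonal, with diagonal entries $\mu_i>0$ and subdiagonal entries $-\nu_{i+1}<0$. Then (2.1) holds with the standard basis vectors and $\nu_1=1$. The function $f_k(\alpha)=\|Ax_{k,\alpha}-b\|$ depends only on the first $k$ columns. Set $f_0=1$ and $\bar f_0=0$. For fixed $\alpha>0$,
$$\lim_{\mu_k\to\infty}\bar f_k(\alpha)=\bar f_{k-1}(\alpha),\qquad\lim_{\nu_{k+1}\to\infty}f_k(\alpha)=f_{k-1}(\alpha).$$
To see this, replace the unknown $y_k$ by $\xi=\mu_ky_k$ in the first case and by $\xi=\nu_{k+1}y_k$ in the second. In both cases the Tikhonov functional converges to a strictly convex quadratic, so the minimizers converge. In the first limit $\xi$ occurs only in the term $(\nu_ky_{k-1}-\xi)^2$, and in the second only in the term $\xi^2$. These terms vanish at the minimizer, which leaves the stated problems.

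We choose the columns inductively. Assume that $\bar f_{k-1}(a_n)<\varepsilon<f_{k-1}(a_k)$, which is true for $k=1$. Take $\mu_k$ so large that $\bar f_k(a_n)<\varepsilon$. As $\nu_{k+1}$ runs from $0$ to $\infty$, the value $f_k(a_k)$ moves continuously from $\bar f_k(a_k)<\varepsilon$ to $f_{k-1}(a_k)>\varepsilon$. Some $\nu_{k+1}>0$ therefore gives $f_k(a_k)=\varepsilon$. If $k<n$, then $f_k(a_{k+1})>\varepsilon$ and the induction continues. ∎

The parameter can thus nearly stagnate for any number of steps while being wrong by any factor. Theorem 2.4 holds regardless.

### 4.2. Smooth solutions

For $s>1$ the error of $x_*$ is in general no better than $O(\sqrt\delta)$ [12]. We now show that $x_{k_*}$ is free of this saturation when $\eta>1$.

Let $h_0=1$ and $h_i=\nu_ih_{i-1}/\mu_i$ for $i\le K$. For all $i\le K+1$ with $\nu_i>0$, put
$$c_i=\frac1{\nu_ih_{i-1}},\qquad t_i=c_1^2+\dots+c_i^2,\qquad t_0=0 .$$

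**Lemma 4.3.**

*(a) For all $z\in\mathbb R^n$ and $i\le K$, we have $|z_i/h_i-1|\le\sqrt{t_i}\,\|Az-b\|$.*

*(b) For $i\ge1$, we have $t_i=\rho_{i-1}^{-2}$ whenever $t_i$ is defined.*

*(c) For $\tau\ge0$, the vector $g(\tau)=\exp(-\tau A^TA)A^Tb=\sum_{i\le K}g_iv_i$ satisfies $g_i\ge0$ and $\sum_{i\le K}g_it_ih_i\le1$.*

*Proof.* By (2.2), $c_ie_i=z_{i-1}/h_{i-1}-z_i/h_i$ for $i\le K$. Hence $\sum_{j\le i}c_je_j=1-z_i/h_i$, and (a) follows from the Cauchy-Schwarz inequality.

For $z\in\mathcal K_{i-1}$ the same sum equals $1$, also when $i=K+1$. The residuals of these vectors form an affine space of dimension $i-1$. They therefore fill the hyperplane $\sum_{j\le i}c_je_j=1$ in $\operatorname{span}\{u_1,\dots,u_i\}$. Its distance to the origin is $t_i^{-1/2}$, which proves (b).

The space $\mathcal K_K$ is invariant under $A^TA$, whose matrix in the basis $v_i$ has non-positive off-diagonal entries. The matrix of $\exp(-\tau A^TA)$ is thus entrywise non-negative. Since $A^Tb=\nu_1\mu_1v_1$, we get $g_i\ge0$.

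Now let $\omega=\sum_{i\le K}t_ih_iv_i$. Then $u_i^TA\omega=c_i$ for $i\le K$, and $u_{K+1}^TA\omega\le0$. Because $\mu_ic_i=\nu_{i+1}c_{i+1}$ for $i<K$, the vector $A^TA\omega$ is a positive multiple of $v_K$. So $g(\tau)^T\omega$ has derivative $-g(\tau)^TA^TA\omega\le0$, and its initial value is $\nu_1\mu_1t_1h_1=1$. ∎

**Theorem 4.4.** *Let $\eta>1$ and $x_{ex}=(A^TA)^{s/2}w$ with any $s>0$. Every $x\in\mathcal K_{k_*}$ with $\|Ax-b\|\le\varepsilon$, and in particular $x_{k_*}$, satisfies*
$$\|x-x_{ex}\|\le\frac{\eta+1}{\eta-1}\,(1+\sqrt s)\,\varepsilon^{\frac s{s+1}}\|w\|^{\frac1{s+1}} .$$

*Proof.* Write $k=k_*$ and $z=x_{ex}$. Put $\theta_i=\varepsilon^2t_i$ for $0\le i\le k$ and $\theta_i=1$ for $i>k$. By lemma 4.3(b), $\theta_i=\min\{1,\varepsilon^2t_i\}$ whenever $t_i$ is defined. Let $z_\perp$ be the component of $z$ orthogonal to $\mathcal K_k$, and define
$$p=\sum_{i\le k}\theta_iz_iv_i+z_\perp,\qquad N^2=z^Tp=\sum_{i\le k}\theta_iz_i^2+\|z_\perp\|^2\ge\|p\|^2 .$$

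For $1\le i\le k$, lemma 4.3(a) gives
$$|v_i^T(x-z)|\le(1+1/\eta)\sqrt{\theta_i}\,h_i,\qquad (1-1/\eta)h_i\le z_i\le2h_i .$$
Consequently
$$\|x-z\|\le\frac{\eta+1}{\eta-1}N. \tag{4.3}$$

To bound $N$ we need two estimates for $p$. First, (2.2) gives for $1\le i\le k+1$
$$u_i^TAp=-\theta_ie_i+\beta_i,\qquad\beta_i=(\theta_i-\theta_{i-1})\nu_iz_{i-1}.$$
If $\nu_i=0$, then $\beta_i=0$. Otherwise $|\nu_iz_{i-1}|\le2/c_i$ and $0\le\theta_i-\theta_{i-1}\le\varepsilon^2c_i^2$. In both cases $\beta_i^2\le4\varepsilon^2(\theta_i-\theta_{i-1})$, so $\sum\beta_i^2\le4\varepsilon^2$. The vectors $Ap$ and $-e$ have the same component orthogonal to $u_1,\dots,u_{k+1}$. Hence $\|Ap\|\le\delta+2\varepsilon\le3\varepsilon$.

Second, lemma 4.3(a) gives for all $i\le K$
$$v_i^Tp\le\min\{1,\varepsilon^2t_i\}(1+\varepsilon\sqrt{t_i})h_i\le2\varepsilon^2t_ih_i .$$
By lemma 4.3(c), $g(\tau)^Tp\le2\varepsilon^2$ for all $\tau\ge0$.

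Since $A^TAz=A^T(b-e)$, we have
$$z=\exp(-\tau A^TA)z+\int_0^\tau\Big(g(\xi)-A^T\exp(-\xi AA^T)e\Big)\,d\xi .$$
Taking the inner product with $p$ and using both estimates yields
$$N^2\le N\,\|\exp(-\tau A^TA)z\|+5\tau\varepsilon^2 .$$
Because $2\exp(1)>5$, we have $\lambda^{s/2}\exp(-\tau\lambda)\le(s/(5\tau))^{s/2}$ for all $\lambda\ge0$. It follows that
$$N\le\Big(\frac s{5\tau}\Big)^{s/2}\|w\|+\sqrt{5\tau}\,\varepsilon .$$
We choose $5\tau=s(\|w\|/\varepsilon)^{2/(s+1)}$ and apply (4.3). ∎

One more outer iteration can destroy this rate. Fix $\eta>1$ and take
$$A=\operatorname{diag}(1,\sqrt\delta),\qquad x_{ex}=(1,0)^T,\qquad b=(1,\delta)^T,$$
with $\varepsilon=\eta\delta\le1/2$. Here $\|w\|=1$ for every $s$. The vector $A^Tb$ has residual norm $\delta-\delta^2$, so $k_*=1$. The error of $x_1$ is therefore $O(\delta^{s/(s+1)})$ for every $s$.

The first residual component of $x_2=x_*$ is $\alpha_2/(1+\alpha_2)\le\varepsilon$, which gives $\alpha_2\le2\eta\delta$. The second component of $x_2$ then shows that
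$$\|x_2-x_{ex}\|\ge\frac{\delta^{3/2}}{\delta+\alpha_2}\ge\frac{\sqrt\delta}{1+2\eta}.$$
This is the usual saturation example [12], placed in two dimensions.

## 5. Reference results

### 5.1. Golub-Kahan-Tikhonov estimates

The closest error estimates we know are those of Alqahtani, Ramlau and Reichel [1] and of Bianchi, Donatelli, Furchì and Reichel [3], which build on Neubauer [19]. They depend on a bound $\gamma_k\ge\|A-AP_k\|$, where $P_k$ is the orthogonal projector onto $\mathcal K_k$.

In [3], $\gamma_k$ enters both the main parameter rule and the error estimate, and a rate in $\delta$ follows once $\gamma_k$ is of order $\delta$. Since $AP_k$ has rank $k$, the bound $\gamma_k$ is at least the $(k+1)$st singular value of $A$. A second rule in [3] avoids $\gamma_k$, under a compatibility assumption between $x_{ex}$ and the subspace. Theorem 2.4 needs neither condition and uses the unmodified discrepancy principle. On the other hand, [3] also treats iterated Tikhonov regularization and discretization errors, which we do not.

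### 5.2. Conjugate gradients and Lanczos coordinates

Nemirovskii [18] proved that CGLS with the discrepancy principle and $\eta>1$ is order optimal; see also [13]. The order in theorem 4.4 is the one from that theory. We add an explicit constant, valid for all admissible elements of $\mathcal K_{k_*}$, and a proof without residual polynomials. Hucker and Reiß [15] also compare conjugate gradients with the flow $\exp(-\tau A^TA)$.

Yuan [22] showed that truncated conjugate gradients achieve at least half of the optimal decrease of a strictly convex quadratic in a ball. That result compares function values at equal norm, whereas corollary 2.5 compares norms at equal function value.

The sign pattern in lemma 2.1 is classical. Frommer [8] used such patterns to prove monotone convergence of Lanczos approximations. Gerth and Soodhalter [9] describe $x_{k,\alpha}$ as a filtered CGLS iterate in the Lanczos basis. That taking absolute values lowers a quadratic form with non-positive off-diagonal entries is the contraction principle of Beurling and Deny [2]. To our knowledge, lemma 2.2 and theorem 2.3 are new.

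## 6. Conclusions & remarks

We asked what the outer iterations of a projected Tikhonov-Morozov method contribute to the reconstruction error. For Hölder source conditions of order $s\le1$ they do not improve the worst-case bound, since the first projected solution already has the sharp constant of the full problem. For $s>1$ and $\eta>1$ they can make the rate worse. They remain useful when $x_*$ or $\alpha_*$ is wanted for its own sake, and theorem 4.1 then provides a computable bound on the distance to $x_*$.

These are worst-case statements, and for particular data a later iterate may be more accurate. They assume exact arithmetic and an exact solution of the projected normal equations, so they do not cover unconverged inner Newton iterates. They also require $\|e\|\le\varepsilon$, which a statistical estimate of the noise level need not guarantee. Finally, we do not claim that the constants in theorems 4.1 and 4.4 are optimal.

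## References

[1] A. Alqahtani, R. Ramlau and L. Reichel, *Error estimates for Golub-Kahan bidiagonalization with Tikhonov regularization for ill-posed operator equations*, Inverse Problems, 39 (2023).

[2] A. Beurling and J. Deny, *Espaces de Dirichlet I. Le cas élémentaire*, Acta Math., 99 (1958).

[3] D. Bianchi, M. Donatelli, D. Furchì and L. Reichel, *The iterated Golub-Kahan-Tikhonov method*, arXiv:2507.12307 (2025).

[4] D. Calvetti and L. Reichel, *Tikhonov regularization of large linear problems*, BIT, 43 (2003).

[5] J. Chung and S. Gazzola, *Computational methods for large-scale inverse problems: a survey on hybrid projection methods*, SIAM Rev., 66 (2024).

[6] J. Cornelis, N. Schenkels and W. Vanroose, *Projected Newton method for noise constrained Tikhonov regularization*, Inverse Problems, 36 (2020).

[7] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

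[8] A. Frommer, *Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices*, Electron. Trans. Numer. Anal., 35 (2009).

[9] D. Gerth and K. M. Soodhalter, *Hybrid CG-Tikhonov is a filtration of the CG Lanczos vectors*, arXiv:2505.24056 (2025).

[10] G. H. Golub and W. Kahan, *Calculating the singular values and pseudo-inverse of a matrix*, SIAM J. Numer. Anal., 2 (1965).

[11] A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996).

[12] C. W. Groetsch, *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*, Pitman, 1984.

[13] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, 1995.

[14] B. Hofmann, B. Kaltenbacher, C. Pöschl and O. Scherzer, *A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators*, Inverse Problems, 23 (2007).

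[15] L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001 (2024).

[16] H. Li, *Projected Newton method for large-scale Bayesian linear inverse problems*, arXiv:2403.01920 (2024).

[17] V. A. Morozov, *Methods for Solving Incorrectly Posed Problems*, Springer, 1984.

[18] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986).

[19] A. Neubauer, *An a posteriori parameter choice for Tikhonov regularization in the presence of modeling error*, Appl. Numer. Math., 4 (1988).

[20] N. Schenkels and W. Vanroose, *Projected Newton method for a system of Tikhonov-Morozov equations*, arXiv:1809.01627 (2018).

[21] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983).

[22] Y. Yuan, *On the truncated conjugate gradient method*, Math. Program., 87 (2000).
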